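# Flag-Sweep: an output-polynomial enumerative algorithm for perturbed biclusters with coherent values and coherent evolutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a submatrix a perturbed bicluster if moving each entry by at most $\epsilon/2$ turns it into a perfect one. For constant rows or columns, the RIn-Close algorithms list all maximal such biclusters efficiently. We know of no output-polynomial algorithm for the two richer classical types, coherent values and order-preserving submatrices. We give one algorithm for both. It lists all maximal biclusters with at least $minRow$ rows, exactly and without repetition, in incremental polynomial time. It allows a different tolerance for every entry, as well as missing entries. As a consequence, the minimal sets of vertices or arcs that meet all negative cycles of a digraph can be listed in incremental polynomial time, although listing the negative cycles themselves is NP-hard. The same holds for maximal feasible subsystems of difference constraints and for minimal length-bounded cuts.

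*Keywords:* biclustering, coherent values, order-preserving submatrices, incremental polynomial time, negative cycles

## 1. Introduction

Biclustering searches a data matrix for subsets of rows that follow a common pattern on a subset of columns. Madeira and Oliveira [4] distinguish four kinds of pattern: constant values (CTV), constant values on columns or rows (CVC, CVR), coherent values (CHV), and coherent evolutions. The best-known case of the last kind is the order-preserving submatrix (OPSM) [7].

Veroneze et al. [1, 2] ask four things of an enumerative algorithm:

1. **Efficiency:** the time between consecutive outputs is polynomial in the input size.
2. **Completeness:** every maximal bicluster is found.
3. **Correctness:** every output meets the prescribed tolerance.
4. **Non-redundancy:** every output is maximal and appears once.

Their RIn-Close algorithms have all four properties for perturbed CVC and CVR biclusters and for perfect CHV biclusters. RIn-Close_CVC2 [1, 3] achieves this without a symbol table. Their algorithm for perturbed CHV biclusters lacks the first property, and the family does not cover coherent evolutions.

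In [1], a perturbed CTV or CVC bicluster is precisely a submatrix whose entries lie within $\epsilon/2$ of a perfect one. We apply this same notion to the two remaining types. For these, inconsistency may only be revealed by a long cycle of rows and columns.

We propose Flag-Sweep, which is complete, correct and non-redundant for both types. After $k$ outputs, it finds another one or stops in time polynomial in $k$ and the input size. This guarantee, called *incremental polynomial time* [8], makes the total time polynomial in the input and output sizes. It is weaker than property 1, which we do not obtain.

Section 2 gives the definitions and Section 3 reviews earlier methods. Section 4 presents the algorithm and its proof. Section 5 derives further consequences, and Section 6 concludes.

## 2. Biclustering

Let $\mathbf A_{n\times m}$ be a rational matrix with row set $X$ and column set $Y$, taken to be disjoint. Put $N=n+m$. Each entry has a nonempty interval $[l_{ij},u_{ij}]$ of admissible values. The standard choice is
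$$l_{ij}=a_{ij}-\epsilon/2,\qquad u_{ij}=a_{ij}+\epsilon/2 .$$
We allow arbitrary rational bounds, and also $l_{ij}=-\infty$ or $u_{ij}=\infty$.

**Definition 2.1 (CHV biclusters).** A pair $(I,J)$ with $I\subseteq X$ and $J\subseteq Y$ is a *correct CHV bicluster* if there are reals $r_i,c_j$ with $r_i+c_j\in[l_{ij},u_{ij}]$ for all $i\in I$, $j\in J$.

**Definition 2.2 (OPSM biclusters).** The pair is a *correct OPSM bicluster* if there are reals $b_{ij}\in[l_{ij},u_{ij}]$ and one ordering of $J$ along which every row $(b_{ij})_{j\in J}$, $i\in I$, is nondecreasing.

Definition 2.1 is essentially the sleeve model of Melkman and Shaham [6]. The papers [2, 5] use a pairwise test instead. The two notions differ, but they are related as follows.

**Lemma 2.1.** *Use the standard intervals, and let $\delta$ be the largest value of $|a_{ij}-a_{ij'}-a_{i'j}+a_{i'j'}|$ within a nonempty submatrix. If $\delta\le\epsilon$, the submatrix is a correct CHV bicluster. If it is a correct CHV bicluster, then $\delta\le2\epsilon$.*

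*Proof.* For the first claim, fix a column $j_0$ of the submatrix and put $r_i=a_{ij_0}$. Let $c_j$ be the midpoint of the range of $a_{ij}-r_i$. For the second claim, the terms $r_i,c_j$ cancel, leaving four errors of size at most $\epsilon/2$. ∎

### 2.1. Maximality and other properties

We identify $(I,J)$ with the set $I\cup J$. We write $Z+x$ and $Z-x$ for adding and removing one element.

Under either definition, subsets of correct sets are correct, and $X$ is correct. A correct set is *maximal* if no element can be added to it. The procedure $\mathrm{Complete}(Z)$ extends a correct set to a maximal one by trying each element once.

**Problem.** Given either type and $1\le minRow\le n$, list all maximal correct biclusters with at least $minRow$ rows.

### 2.2. A short network view of biclustering

Join each row $i$ to each column $j$ by arcs in both directions. An arc carries a nondecreasing map of $\mathbb R\cup\{\infty\}$ that fixes $\infty$. On finite values $z$, the maps are:

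| Type | Arc $j\to i$ | Arc $i\to j$ |
|---|---|---|
| CHV | $z+u_{ij}$ | $z-l_{ij}$ |
| OPSM | $u_{ij}$ | $-1$ if $z<l_{ij}$, otherwise $\infty$ |

A walk transforms a value by applying its maps in order. A walk is *through* $Z$ if all its inner vertices lie in $Z$.

**Lemma 2.2.** *The following hold for both types.*

*(a) No closed walk inside a correct set lowers a value.*

*(b) Let $Z$ be correct and let $s\notin Z$ be a column. Then $Z+s$ is correct if and only if no walk from $s$ to $s$ through $Z$ takes $0$ to a negative value.*

*(c) For fixed columns $v,w$, the maps of the walks $v\to i\to w$, $i\in X$, are totally ordered under pointwise comparison.*

*Proof.* For CHV, put $p_i=r_i$ and $p_j=-c_j$. The constraints become $p_i\le p_j+u_{ij}$ and $p_j\le p_i-l_{ij}$. Such a system is solvable exactly when its network has no negative cycle. This gives (a) and (b). The maps in (c) are translations, possibly by $\infty$.

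For OPSM, say that $j$ *must precede* $j'$ if $u_{ij}<l_{ij'}$ for some $i\in I$. A correct ordering respects this relation. Conversely, suppose the relation is acyclic and take a topological order. Define $b_{ij}$ as the running maximum of the lower bounds in row $i$, replacing $-\infty$ by a sufficiently small number. Then $b_{ij}\le u_{ij}$. Thus correctness is equivalent to acyclicity.

A walk $j\to i\to j'$ takes every finite value to $-1$ if $u_{ij}<l_{ij'}$, and to $\infty$ otherwise. This proves (b), (c), and (a) for walks based at a column.

Finally, suppose that a closed walk based at row $i$ lowers $z$. Let it leave through column $j$ and return through column $j'$. Then $u_{ij'}<z<l_{ij}$, so $j'$ must precede $j$. Together with the rest of the walk, this gives a cycle of precedences. ∎

By (a), deleting a closed subwalk that lies in a correct set never increases the final value. Least arrival values are therefore attained by simple paths. Bellman–Ford relaxation computes them in $O(N^3)$ operations, and correctness can be tested within the same bound.

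## 3. Recap

**Bounded obstructions.** An *obstruction* is a minimal incorrect set. If obstructions have bounded size, all maximal correct sets can be listed in incremental polynomial time [9]. This covers the pairwise test of Lemma 2.1, whose obstructions have four elements. Our obstructions have unbounded size.

**Joint generation.** Maximal correct sets and obstructions can be listed together in time quasi-polynomial in their combined number [10, 11]. Here the obstructions can be exponentially more numerous.

For example, arrange $p$ layers of two vertices in a ring, with all arcs from each layer to the next. If all lengths are negative, there are $2^p$ minimal vertex sets containing a negative cycle, and only $p$ maximal sets containing none. With general lengths, the existence of a further maximal set depends on the *longest* cycle that meets each layer once. Section 5 shows that this example is an instance of our problem.

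**Other results.** Arbitrary independence systems admit no output-polynomial algorithm unless P = NP [13]. Listing negative cycles is NP-hard [12]. Minimal feedback sets, the case in which all cycles are negative, can be listed with polynomial delay [14]. Lower bounds for general and bounded-rank dualization appear in [17, 18], under exponential-time hypotheses since reported to be false (see [19]). Our algorithm uses no complexity hypothesis.

**Borrowed ideas.** We examine a minimal set that is contained in no known solution, as in [9]. We use known solutions as the states of a dynamic program, much as minimal separators are used in [15]. We retain only a few partial solutions per state, in the spirit of representative families [16]. The new ingredient is a dichotomy. Either two or three known solutions reveal a missing one, or the columns of a missing one have a linear order that a dynamic program can follow.

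## 4. The new algorithm

### 4.1. The rooted search

Let $\mathfrak B$ be the list of biclusters found so far. Fix $W\in\mathfrak B$ and a column $s\notin W$. Let $t$ be a copy of $s$.

A *route* is a walk from $s$ to $t$ through $W$, started with value $0$. It is *bad* if its final value is negative. A set $Z\subseteq W$ is *safe* if no bad route goes through it. By Lemma 2.2(b), this means that $Z+s$ is correct. An unsafe set always has a simple bad route. Put
$$\mathcal L=\{B\cap W: B\in\mathfrak B,\ s\in B\}.$$
All members of $\mathcal L$ are safe.

A *witness* is a safe set with at least $minRow$ rows that is contained in no member of $\mathcal L$. If $K$ is a witness, then $\mathrm{Complete}(K+s)$ is a new solution.

**Algorithm 1: Flag-Sweep**

1. Output $\mathrm{Complete}(X)$ and make it the only member of $\mathfrak B$.
2. Run $\mathrm{Search}(W,s)$ for each $W\in\mathfrak B$ and each column $s\notin W$.
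3. If some call returns a witness $K$, output $\mathrm{Complete}(K+s)$, add it to $\mathfrak B$, and return to step 2. Otherwise stop.

### 4.2. The sweep

For $Z\subseteq W$ and a column $w\in W$, let $d_Z(w)$ be the least value with which a walk from $s$ through $Z$ reaches $w$. Walks from $s$ always start with $0$, and an empty minimum is $\infty$. Enlarging $Z$ cannot increase $d_Z(w)$.

A *flag* is a pair $(w,U)$, where $U\in\mathcal L$ and $w$ is a column of $W\setminus U$. The *core* of flags $(w_1,U_1),\dots,(w_h,U_h)$ is
$$\{w_1,\dots,w_h\}\cup(U_1\cap\dots\cap U_h).$$

For a fixed flag $(w,U)$, we use three further notions.

- For $x\in U$, the *level* $\lambda(x)$ is the least arrival value at $w$ over walks from $s$ through $U$ that visit $x$.
- A *head* is a set $H=\{x\in U:\lambda(x)\le\alpha\}$, possibly empty. There are at most $N+1$ heads.
- The *signature* of $Z\subseteq U$ is the pair $(|Z\cap X|,\operatorname{cov}(Z))$, where
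$$\operatorname{cov}(Z)=\max\{d_S(w):S\in\mathcal L,\ Z\subseteq S\}.$$
An empty maximum is $-\infty$.

For a head $H$ and $Z\subseteq H$, put
$$Z^+=Z\cup\{w\}\cup\big((U\setminus H)\cap X\big).$$
Thus $Z^+$ fixes a choice inside the head and provisionally keeps all other rows of $U$.

Finally, let $T(v,w,i)$ consist of all columns, together with the rows $i'$ for which the map of $v\to i'\to w$ is pointwise at least that of $v\to i\to w$.

**Algorithm 2: Search$(W,s)$**

1. If the core of some two or three flags is a witness, return it.
2. Start with the family of *states* $\mathcal Q=\{(W\cap X,s)\}$.
3. Repeat the following round $m$ times.
   1. If $Q\cap T(v,t,i)$ is a witness for some $(Q,v)\in\mathcal Q$ and row $i$, return it.
   2. For each flag $(w,U)$ and each head $H$, select these subsets of $H$:
      - all sets $S\cap H$ and $(S+x)\cap H$, where $S\in\mathcal L$ and $x$ is a column;
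      - among the *candidates* $C=Q\cap T(v,w,i)\cap H$, where $(Q,v)\in\mathcal Q$ and $i$ is a row, one with largest $d_C(w)$ for each signature that occurs.
   3. Replace $\mathcal Q$ by the states $(Z^+,w)$ obtained from all selected sets $Z$.
4. Report that there is no witness.

**Worst-case complexity.** Let $k=|\mathfrak B|$. There are $O(kN^2)$ pairs of a flag and a head. Each selects $O(kN)$ sets, so $|\mathcal Q|=O(k^2N^3)$.

A round examines $O(k^3N^6)$ candidates, at a cost of $O(kN^3)$ each. This dominates the remaining work, so Search takes $O(k^4N^{10})$ operations. Step 2 of Algorithm 1 therefore takes $O(k^5N^{11})$ operations. The only arithmetic consists of additions and comparisons, on numbers of polynomial length.

### 4.3. The columns of a witness are ordered

Search only returns sets that it has checked. We must show that it finds a witness whenever one exists. Throughout Sections 4.3 and 4.4, assume that step 1 of Search finds none.

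**Lemma 4.1.** *Let $(w,U)$ be a flag.*

*(a) If a walk from $s$ through $U$ reaches $w$ with value $z$, its inner vertices have level at most $z$.*

*(b) If a walk from $w$ to $t$ through $U$ takes $z$ to a negative value, its inner vertices have level greater than $z$.*

*Proof.* Part (a) is the definition of level. For (b), suppose that an inner vertex $x$ has $\lambda(x)\le z$. Prepend a walk attaining $\lambda(x)$. This gives a bad route
$$s\leadsto x\leadsto w\leadsto x\leadsto t.$$
Delete the closed part from $x$ to $x$. By Lemma 2.2(a), the route remains bad. It now goes through $U$, which is safe, a contradiction. ∎

A *marked witness* is a witness $K$ together with a set $U_w\in\mathcal L$ containing $K-w$, for each column $w\in K$. Each $(w,U_w)$ is then a flag. Every witness contains one that can be marked: delete columns as long as the set remains a witness.

The core of two or three of these flags contains $K$. If it were safe, step 1 would have returned a witness. So it has a bad route. This route visits each of the two or three columns, because removing $w$ from the core leaves a subset of $U_w$.

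For distinct columns $x,w\in K$, write $x\prec w$ if some simple bad route through their core visits $x$ before $w$.

**Lemma 4.2.** *If $x\prec w$, then $d_{U_x}(w)>\lambda(x)$, with levels taken at $(w,U_w)$. Moreover, $\prec$ is a linear order.*

*Proof.* Take a route showing $x\prec w$, and let $z$ be its value at $w$. Then $z\ge\lambda(x)$. The column $w$ and the inner vertices after it belong to the safe set $U_x$. Hence $d_{U_x}(w)>z$, which proves the first claim.

Suppose also that $w\prec x$. A route showing this reaches $w$ through $U_x$, with some value $z'\ge d_{U_x}(w)>\lambda(x)$. It then visits $x$, contrary to Lemma 4.1(b). So exactly one order holds for each pair.

For three columns, a simple bad route through their common core also goes through each pairwise core. Its visiting order therefore agrees with $\prec$ on all three pairs. This proves transitivity. ∎

Let $v$ be $s$ or a column of $K$. A value is *low at $v$* if some walk from $v$ to $t$ through $K-v$ takes it to a negative value. Otherwise it is *high at $v$*. Any value below a low value is low. Since $K$ is safe, $0$ is high at $s$.

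**Lemma 4.3.** *Let $w\in K$ be a column, and let*
$$H_w=\{x\in U_w:\lambda(x)\text{ is low at }w\},$$
*with levels taken at $(w,U_w)$. Then $H_w$ is a head, and:*

*(a) every value low at $w$ is taken to a negative value by a simple path from $w$ to $t$ through $K\setminus H_w$;*

*(b) no column $y\succ w$ belongs to $H_w$;*

*(c) if $Z\subseteq H_w$ and $d_Z(w)$ is high, every simple bad route through $Z\cup\{w\}\cup(U_w\setminus H_w)$ reaches $w$ with a high value and afterwards avoids $H_w$.*

*Proof.* The low values are downward closed, so $H_w$ is a head.

(a) Each simple path from $w$ to $t$ through $K$ makes a downward-closed set of values negative. These finitely many sets are nested. So, if low values exist, one path $P$ makes all of them negative. If an inner vertex $x$ of $P$ had low level, Lemma 4.1(b) with $z=\lambda(x)$ would give $\lambda(x)>\lambda(x)$.

(b) A route showing $w\prec y$ reaches $w$ through $U_y$ with some value $z$. By Lemma 4.1(b), $z<\lambda(y)$. If $y\in H_w$, then $z$ is low. Continuing along the path from (a), which avoids $y$, gives a bad route through $U_y$. This is impossible.

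(c) The route visits $w$, since $U_w$ is safe. Let $z$ be its value there. If $z$ were low, Lemma 4.1(a) would put all earlier inner vertices in $H_w$, hence in $Z$. Then $d_Z(w)\le z$ would be low. So $z$ is high, and Lemma 4.1(b) shows that all later inner vertices have high level. ∎

### 4.4. The sweep finds a witness

Let $K$ be a marked witness, and let $v$ be $s$ or a column of $K$. Write $R(K,v)$ for the set of columns of $K$ after $v$. For $v=s$, this means all columns of $K$.

**Definition 4.1.** A state $(Q,v)$ *fits* $K$ if:

- **(F1)** $K\setminus R(K,v)\subseteq Q$;
- **(F2)** every simple bad route through $Q\cup K$ visits $v$ with a value high at $v$, and all its inner columns after $v$ belong to $R(K,v)$.

The initial state fits every marked witness.

**Lemma 4.4.** *Suppose that $(Q,v)$ fits $K$. Let $w$ be the first column of $R(K,v)$, or $t$ if that set is empty. Let $i$ be a row of $K$ for which the map of $v\to i\to w$ is least. Then $K\subseteq T(v,w,i)$. Moreover, no simple bad route through $Q\cup K$ passes from $v$ to $w$ by a single row of $T(v,w,i)$ and has all its later inner vertices in $K$.*

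*Proof.* The row $i$ exists by Lemma 2.2(c), and the inclusion follows from its choice. In a route as described, replace the single row by $i$. The final value does not increase, and the part after $v$ now goes through $K-v$. So the value at $v$ is low, contrary to (F2). ∎

**Lemma 4.5.** *If $(Q,v)$ fits $K$ and $R(K,v)=\emptyset$, then $Q\cap T(v,t,i)$ is a witness for some row $i$.*

*Proof.* Choose $i$ as in Lemma 4.4. The set contains $K$, so only its safety needs proof. By (F2), a simple bad route through it has no inner column after $v$. It therefore passes from $v$ to $t$ by a single row, contrary to Lemma 4.4. ∎

The next lemma is the main step. It allows the witness being followed to change.

**Lemma 4.6.** *Suppose that a state $(Q,v)$ of the current round fits $K$, and $R(K,v)\ne\emptyset$. Then some state $(Q',w)$ built in this round fits a marked witness $K'$ with $|R(K',w)|<|R(K,v)|$.*

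*Proof.* Let $w$ be the first column of $R(K,v)$. Put $U=U_w$ and $R=R(K,w)$, so $|R|=|R(K,v)|-1$. Levels refer to $(w,U)$. Unless stated otherwise, low and high refer to $w$ and $K$.

**Case 1: some column before $w$ has high level.** Choose $x\prec w$ with largest level $\alpha$, which is high. Put
$$H=\{y\in U:\lambda(y)\le\alpha\},\qquad Z=(U_x+x)\cap H.$$
The algorithm selects $Z$. We show that $(Z^+,w)$ fits $K$.

Since $K\subseteq U_x+x$, we have $K\cap H\subseteq Z$. All columns before $w$ lie in $H$, and $Z^+$ contains the rows of $K$ outside $H$. This gives (F1).

A simple bad route through $Z^+\cup K\subseteq U+w$ visits $w$, with some value $z$. Suppose that $z<\alpha$. By Lemma 4.1(a), its earlier inner vertices lie in $Z-x\subseteq U_x$. Hence $d_{U_x}(w)<\alpha$, contrary to Lemma 4.2.

Thus $z\ge\alpha$, and $z$ is high. By Lemma 4.1(b), the later inner vertices lie outside $H$. The columns among them therefore belong to $R$. This gives (F2).

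This case used only the marked witness and its column $w$. It did not use $Q$.

**Case 2: all columns before $w$ have low level.** Put $H=H_w$. By Lemma 4.3(b), the columns of $K\cap H$ are exactly those before $w$. Choose $i$ as in Lemma 4.4 and consider the candidate
$$C=Q\cap T(v,w,i)\cap H.$$
It contains $K\cap H$.

We claim that $d_C(w)$ is high. Otherwise, take a simple path through $C$ attaining this value, and continue along the path of Lemma 4.3(a). The first part goes through $H$ and the second avoids $H$. So the result is a simple bad route through $Q\cup K$.

By (F2), this route visits $v$. It does so before $w$, because $v=s$ or $v\in H$. Any column strictly between $v$ and $w$ would belong to both $H$ and $R(K,v)$, which are disjoint. So the route passes from $v$ to $w$ by one row of $C$. This contradicts Lemma 4.4 and proves the claim.

**Case 2a: some $S\in\mathcal L$ contains $C$ and has high $d_S(w)$.** The algorithm selects $Z=S\cap H$. This set contains $K\cap H$, and $d_Z(w)\ge d_S(w)$ is high. Hence $(Z^+,w)$ satisfies (F1) for $K$, and Lemma 4.3(c) gives (F2).

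**Case 2b: there is no such $S$.** Let $Z\subseteq H$ be the candidate selected for the signature of $C$. Then:

- $d_Z(w)\ge d_C(w)$ is high;
- $Z$ has as many rows as $C$;
- every $S\in\mathcal L$ containing $Z$ has low $d_S(w)$, because $\operatorname{cov}(Z)=\operatorname{cov}(C)$.

We first show that
$$K^*=Z\cup(K\setminus H)$$
is a witness. It has at least as many rows as $K$. By Lemma 4.3(c), a simple bad route through it would reach $w$ with a high value and then continue through $K$. This contradicts the definition of high, so $K^*$ is safe.

By Lemma 4.3(a) and the safety of the members of $\mathcal L$,
$$S\in\mathcal L,\quad K\setminus H\subseteq S\quad\Longrightarrow\quad d_S(w)\text{ is high}.\tag{1}$$
So no member of $\mathcal L$ contains both $Z$ and $K\setminus H$. Thus $K^*$ is a witness.

We now reduce and mark $K^*$ in a specific order.

1. Delete columns of $Z$ as long as the set remains a witness. For each surviving column $x\in Z$, choose $U'_x\in\mathcal L$ containing the resulting set without $x$. In particular, $K\setminus H\subseteq U'_x$.
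2. Delete columns of $R$ as long as the set remains a witness. Call the result $K'$.
3. Mark $w$ by $U$ and keep the marks $U'_x$. Choose any valid marks for the surviving columns of $R$.

No surviving column $x\in Z$ comes after $w$ in $K'$. A route showing otherwise would reach $w$ through $U'_x$, with a value $z$ that is high by (1). Lemma 4.1(b) would give $\lambda(x)>z$, contrary to $x\in H$. Therefore $R(K',w)\subseteq R$.

Also, every value that is low at $w$ for $K'$ is low for $K$. To see this, consider a walk from $w$ to $t$ through $K'-w$ that makes $z$ negative. If it avoids $H$, it goes through $K-w$. If it visits $x\in H$, then $z<\lambda(x)$ by Lemma 4.1(b), and $\lambda(x)$ is low for $K$.

There are now two possibilities.

- Some surviving column of $R$ comes before $w$ in $K'$. Its level is high for $K$, hence for $K'$. The construction of Case 1, applied to $K'$ and $w$, gives a state that fits $K'$.
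- No such column exists, so $R(K',w)=R\cap K'$. Then $(Z^+,w)$ satisfies (F1) for $K'$. Lemma 4.3(c) gives (F2), since values high for $K$ are high for $K'$.

In both cases $|R(K',w)|\le|R|$, as required. ∎

**Theorem 4.1.** *For both CHV and OPSM biclusters, Flag-Sweep lists the maximal correct biclusters with at least $minRow$ rows. It is (1) incremental polynomial, (2) complete, (3) correct, and (4) non-redundant. After $k\ge1$ outputs, it produces another one or stops within $O(k^5(n+m)^{11})$ operations.*

*Proof.*

(1) *Time.* The first output takes polynomial time. The stated bound was obtained in Section 4.2.

(2) *Completeness.* Suppose that some required bicluster is missing from $\mathfrak B$. Being maximal, it is contained in no member of $\mathfrak B$. Delete columns as long as this remains true, obtaining a set $K_0$.

The set $K_0$ has a column $s$, because the first output contains $X$. Some $W\in\mathfrak B$ contains $K_0-s$, and necessarily $s\notin W$. Thus $K_0-s$ is a witness for $(W,s)$.

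If step 1 of Search does not return a witness, take a marked witness. It has at most $m-1$ columns, and the initial state fits it. Unless Search succeeds earlier, at most $m-1$ applications of Lemma 4.6 give a state $(Q,v)$ fitting some $K$ with $R(K,v)=\emptyset$. By Lemma 4.5, the next test in step 3.1 succeeds. So Flag-Sweep does not stop while a bicluster is missing.

(3) *Correctness.* Every output is a completion of $X$ or of $K+s$ for a checked witness $K$. These sets are correct and have at least $minRow$ rows.

(4) *Non-redundancy.* Completions are maximal. Each set $K+s$ is contained in no earlier output, so its completion is new. ∎

## 5. Further results

The theorem answers several enumeration questions about weighted digraphs.

**Corollary 5.1.** *For rational data, each of the following families can be listed in incremental polynomial time:*

*(a) the minimal vertex sets meeting all negative cycles of a loopless digraph;*

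*(b) the minimal arc sets meeting all its negative cycles;*

*(c) the maximal feasible subsystems of a system of constraints $x_a-x_b\le\ell$, with $a\ne b$;*

*(d) the minimal arc sets meeting all paths from $\sigma$ to $\tau\ne\sigma$ of length less than $L$, in a digraph with nonnegative lengths.*

*Proof.* (a) We may assume that there is an arc. Use one column per vertex and one row per arc. For an arc $e=(a,b)$ of length $\ell(e)$, put $u_{ea}=\ell(e)$ and $l_{eb}=0$. Make all other bounds infinite, and set $minRow=n$.

Row $e$ can be fitted exactly when one of its two columns is absent or $c_a-c_b\le\ell(e)$. Hence $(X,J)$ is a correct CHV bicluster exactly when $J$ induces no negative cycle. Apply Theorem 4.1 and take complements.

(b) Apply (a) to the line digraph, giving its arc $(e,f)$ the length $\ell(e)$. Closed walks correspond and have equal lengths.

(c) A subsystem is feasible exactly when its constraint digraph has no negative cycle. Use (b) and take complements.

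(d) Add an arc from $\tau$ to $\sigma$ of length $-L$, and use (b). The only possible extra output consists of the new arc alone. ∎

Definition 2.1 is symmetric in rows and columns. So for CHV biclusters, a bound $minCol$ can be used in place of $minRow$. Imposing both is hard, by a standard reduction.

**Proposition 5.1.** *Unless P = NP, no output-polynomial algorithm lists the maximal CHV biclusters satisfying both size bounds, even for $\epsilon=0$.*

*Proof.* Given a bipartite graph, put $0$ at its edges and distinct powers of two at its non-edges. A $2\times2$ alternating sum vanishes only if all four entries are zero. So for $minRow=minCol=h\ge2$, the output is nonempty exactly when the graph contains $K_{h,h}$. This question is NP-complete [20]. Running an output-polynomial algorithm for its time bound on empty output would decide it. ∎

## 6. Concluding remarks

Maximal perturbed biclusters with coherent values, and maximal perturbed order-preserving submatrices, can be enumerated exactly in output-polynomial time. The notion of perturbation is the one already used for constant patterns, and no discretization is needed.

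The result is theoretical. We have not implemented Flag-Sweep or optimized its exponents. Unlike RIn-Close_CVC2, it stores its outputs, which it needs in order to guide the search. We leave open whether these problems admit polynomial delay, or output-polynomial time with polynomial memory. We also do not settle polynomial delay for the pairwise CHV model of [2].
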